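# The Approximation Threshold for α-Consistent Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of a labeled training set is *α-consistent* if every training point is more than $1+\alpha$ times closer to a selected point of its own class than to any selected point of another class. Flores-Velazco and Mount introduced this criterion to build coresets for the nearest-neighbor rule. The known approximation factors for the smallest such subset grow without bound as the margin of the training set shrinks.

This paper determines the best polynomial-time approximation factor in $\mathbb R^d$, up to a constant, for every fixed $d\ge2$ and every rational $\alpha>0$. Unless P = NP, it is $1+\Theta((1+1/\alpha)^{d-1})$. Thus the margin plays no role, yet there is no approximation scheme, even for two classes in the plane. Existing greedy algorithms attain the bound. We also obtain a constant-factor approximation in doubling spaces, and one for the smallest coreset for the approximate nearest-neighbor rule.

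## 1 Introduction

Let $P$ be a *training set* of $n$ distinct points in a metric space $(\mathcal X,\mathsf d)$, divided into at least two classes. The *nearest-neighbor rule* gives a query the class of the closest stored point. *Condensation* seeks a small subset of $P$ that can be stored in its place without misclassifying any training point [11].

To make condensation tolerate approximate searching, Flores-Velazco and Mount [8] required correct classification with a multiplicative slack of $1+\alpha$. In their bounds this slack is only a cost: the optimization problem appears to inherit the difficulty of the case $\alpha=0$, and the guarantees worsen as $\alpha$ grows. We ask whether slack instead makes the optimum *easier* to approximate, and by how much.

**Preliminaries.** Two points are *friends* if they have the same class, and *enemies* otherwise. For $p\in P$ and $R\subseteq P$, let $\mathsf d_{\rm nn}(p,R)$ be the distance from $p$ to $R$, and $\mathsf d_{\rm ne}(p,R)$ the distance from $p$ to its nearest enemy in $R$. Write $\mathsf d_{\rm ne}(p)=\mathsf d_{\rm ne}(p,P)$. The *margin* $\gamma$ is the least value of $\mathsf d_{\rm ne}(p)$ divided by the diameter of $P$. For $\alpha\ge0$, a nonempty set $R\subseteq P$ is

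- **α-consistent** if $(1+\alpha)\,\mathsf d_{\rm nn}(p,R)<\mathsf d_{\rm ne}(p,R)$ for all $p\in P$;
- **α-selective** if $(1+\alpha)\,\mathsf d_{\rm nn}(p,R)<\mathsf d_{\rm ne}(p)$ for all $p\in P$.

The second condition implies the first, and *consistent* means $0$-consistent. The problems Min-α-CS and Min-α-SS ask for smallest subsets of these two kinds. Let $\mathrm{opt}_\alpha$ be the optimum of Min-α-CS.

Asymptotic notation hides factors that depend on the Euclidean dimension $d$ or the doubling dimension $\mathrm{ddim}$. We use the standard packing bound: a set of diameter at most $D$ with pairwise distances at least $r$ has $O((1+D/r)^{\mathrm{ddim}})$ points. In $\mathbb R^d$ the exponent is $d$.

**Related Work.** Finding a smallest consistent subset is NP-hard in the plane [14], even with two classes [12]. Gottlieb, Kontorovich and Nisnevitch [10] compute one of size at most $\lceil1/\gamma\rceil^{\mathrm{ddim}+1}$. They also prove hardness of approximation within $2^{(\mathrm{ddim}\log(1/\gamma))^{1-o(1)}}$ in general metrics. Later work includes parameterized lower bounds [2] and the fine-grained complexity of the problem on graphs [9]. The output of Hart's algorithm CNN [11] has been bounded through a perceptron margin [3], and the mistakes of the online rule through coverings by single-class balls [4].

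For $\alpha>0$, the closest work is [8]. Its algorithms α-RSS and α-SFCNN, which extend those of [7] and [6], approximate Min-α-CS within $O(((1+\alpha)/\gamma)^{\mathrm{ddim}+1})$. It also shows that α-RSS approximates Min-α-SS within a constant in $\mathbb R^d$, and that Min-α-SS is a hitting set problem for balls. Hence Min-α-SS has a PTAS in the plane [13]. We know of no earlier margin-free constant factor for Min-α-CS with $\alpha>0$, and no inapproximability result for it in fixed Euclidean dimension.

The same paper states, without a full proof, that the hardness bound of [10] extends to Min-α-CS. By Theorem 4 below, unless P = NP this cannot hold when $\alpha>0$ and $\mathrm{ddim}$ are fixed and $\gamma\to0$. The cases of $\alpha=0$ and of growing dimension are unaffected.

**Contributions.** Our main result gives matching upper and lower bounds.

**Theorem 1.** *For each $d\ge2$ there are constants $c_d,C_d>0$ such that the following hold in $\mathbb R^d$ for every fixed rational $\alpha>0$.*

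1. *α-RSS and α-SFCNN approximate Min-α-CS within $C_d(1+1/\alpha)^{d-1}$, for any number of classes.*
2. *It is NP-hard to approximate Min-α-CS within $1+c_d(1+1/\alpha)^{d-1}$, even for two classes.*

Rationality is needed only so that the reduction has rational coordinates. We also prove the following.

- In doubling spaces, Min-α-CS has a constant-factor approximation for every fixed $\alpha>0$ (Theorem 4).
- The $(\xi,\varepsilon)$-coresets built in [8] are within a constant factor of the smallest possible on every instance, provided $\xi>0$ (Corollary 6).
- For $d\ge3$, the lower bound for small $\alpha$ persists when the output need only be consistent. CNN is optimal for this relaxed task, up to a constant (Theorem 12).

## 2 Guarantees on Selection Size

### 2.1 Separated Subsets

Call $S\subseteq P$ *α-separated* if all distinct $p,q\in S$ satisfy
$$\mathsf d(p,q)\ \ge\ \frac{\min(\mathsf d_{\rm ne}(p),\mathsf d_{\rm ne}(q))}{1+\alpha}.$$

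The algorithm α-RSS scans $P$ by increasing $\mathsf d_{\rm ne}$ and adds $p$ to the current set $R$ when $(1+\alpha)\mathsf d_{\rm nn}(p,R)\ge\mathsf d_{\rm ne}(p)$. Its output is therefore α-selective and α-separated.

Since $\mathsf d_{\rm ne}(p,R)\ge \mathsf d_{\rm ne}(p)$, any algorithm that repeatedly adds a single point violating α-consistency also produces an α-separated set. This covers α-SFCNN and, for $\alpha=0$, CNN.

Separation is the property used in [8] to compare α-RSS with an optimal *selective* subset. To compare with a *consistent* one, we start from the following observation.

**Lemma 3.** *Let $C$ be $\beta$-consistent, with $\beta>0$. Let $e$ be a nearest enemy of $p\in P$, and let $a,b$ be nearest neighbors of $p,e$ in $C$. Then $\mathsf d(p,a)$ and $\mathsf d(e,b)$ are both less than $\mathsf d_{\rm ne}(p)/\beta$.*

*Proof.* The point $b$ is an enemy of $p$, so
$$(1+\beta)\mathsf d(p,a)<\mathsf d(p,b)\le\mathsf d_{\rm ne}(p)+\mathsf d(e,b).$$
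Likewise $(1+\beta)\mathsf d(e,b)<\mathsf d_{\rm ne}(p)+\mathsf d(p,a)$. The larger of the two distances, $r$, thus satisfies $(1+\beta)r<\mathsf d_{\rm ne}(p)+r$. ∎

### 2.2 Size in Doubling Spaces

**Theorem 4.** *For $\alpha\ge0$ and $\beta>0$, every α-separated set $S$ satisfies*
$$|S|=O\Big(\big(1+\tfrac{1+\alpha}{\beta}\big)^{\mathrm{ddim}}\log\big(2+\tfrac1\beta\big)\Big)\,\mathrm{opt}_\beta .$$

*Proof.* Let $C$ be an optimal $\beta$-consistent subset, and assign each point of $S$ to a nearest neighbor in $C$. Fix $a\in C$, and put $g=\mathsf d_{\rm ne}(a,C)$ and $r_0=g/(\beta+2)$.

Let $p$ be assigned to $a$, at distance $r$. Consistency gives $(1+\beta)r<r+g$, so $r<(1+2/\beta)r_0$. With $e,b$ as in Lemma 3, we have $g\le\mathsf d(a,b)<(1+2/\beta)\mathsf d_{\rm ne}(p)$. Together with that lemma, this gives
$$\mathsf d_{\rm ne}(p)>\beta\max(r,r_0).$$

Group the points assigned to $a$ by the least $j\ge0$ with $r\le2^jr_0$. There are $O(\log(2+1/\beta))$ groups. Group $j$ has diameter at most $2^{j+1}r_0$ and pairwise distances at least $\beta2^{j-1}r_0/(1+\alpha)$. The packing bound completes the proof. ∎

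### 2.3 Size in Euclidean Space

In $\mathbb R^d$ we can remove both the logarithm and one power of $1/\beta$. We charge selected points to pairs of clusters of the optimum, and show that the points charged to one pair lie in a thin sheet.

**Theorem 5.** *In $\mathbb R^d$ with $d\ge2$, for $\alpha\ge0$ and $0<\beta\le1$, every α-separated set $S$ satisfies*
$$|S|=O\big((1+\alpha)^d\beta^{-(d-1)}\big)\,\mathrm{opt}_\beta .$$

*Proof.* Let $C$ be an optimal $\beta$-consistent subset. A well-separated pair decomposition [1] gives $O(|C|)$ ordered pairs $(A,B)$ of subsets of $C$ with two properties. Every ordered pair of distinct points of $C$ lies in some $A\times B$. Each pair has representatives $a_0\in A$ and $b_0\in B$ such that $A$ and $B$ have diameter at most $\ell/4$, where $\ell=|a_0-b_0|$.

For $p\in S$, choose $e,a,b$ as in Lemma 3, and charge $p$ to a pair with $(a,b)\in A\times B$. Fix one pair. Let $\nu=(b_0-a_0)/\ell$, and let $\pi$ be the orthogonal projection onto $\nu^\perp$. Every vector from a point of $A$ to a point of $B$ is within $\ell/2$ of $\ell\nu$.

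*Locating the charged points.* The function $\psi(x)=|x-b|^2-|x-a|^2$ is affine, and its gradient has norm $2|a-b|\le3\ell$. We have $\psi(e)\le0$ and
$$\psi(p)\ge\big(1-(1+\beta)^{-2}\big)|p-b|^2\ge\tfrac\beta2|p-b|^2.$$
Also $|p-b|\ge|a-b|/2\ge\ell/4$. Therefore
$$\mathsf d_{\rm ne}(p)=|p-e|\ \ge\ \frac{\beta|p-b|^2}{6\ell}\ \ge\ \frac{\beta\ell}{96}.\tag{1}$$

For $j\ge0$ put $\varphi_j=2^j\beta\ell/96$ and $\rho_j=2^{j/2}\ell$. Let $S_j$ consist of the charged points with $\varphi_j\le\mathsf d_{\rm ne}(p)<2\varphi_j$. By (1), every charged point is in some $S_j$, and each $p\in S_j$ has $|p-b|\le\rho_j/\sqrt8$. So $S_j$ lies within distance $\rho_j$ of $b_0$. If $S_j$ is nonempty, then $\varphi_j\le\mathsf d_{\rm ne}(p)\le|p-b|\le\rho_j$.

*Bounding the thickness.* Let $p,p'\in S_j$, with associated points $e,a,b$ and $e',a',b'$. Adding $|p-a|^2\le|p-b'|^2$ and $|e'-b'|^2\le|e'-a|^2$ gives
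$$\langle p-e',\,b'-a\rangle\le0.$$
Since $\langle b'-a,\nu\rangle\ge\ell/2\ge|\pi(b'-a)|$, it follows that $\langle p-e',\nu\rangle\le|\pi(p-e')|$. Using $|p'-e'|<2\varphi_j$, and then exchanging the roles of $p$ and $p'$, we get
$$|\langle p-p',\nu\rangle|\le|\pi(p-p')|+4\varphi_j.\tag{2}$$

*Counting.* Cover $\pi(S_j)$ by $O((\rho_j/\varphi_j)^{d-1})$ cells of diameter $\varphi_j$. By (2), the points of $S_j$ that project into one cell form a set of diameter at most $6\varphi_j$. Their pairwise distances are at least $\varphi_j/(1+\alpha)$, so there are $O((1+\alpha)^d)$ of them. Hence
$$|S_j|=O\big((1+\alpha)^d\beta^{-(d-1)}2^{-j(d-1)/2}\big).$$
As $d\ge2$, the sum over $j$ converges. Summing over the $O(|C|)$ pairs proves the theorem. ∎

Part 1 of Theorem 1 follows by setting $\beta=\alpha$, in Theorem 5 if $\alpha\le1$ and in Theorem 4 otherwise.

These bounds also apply to coresets. A set $R\subseteq P$ is a *$(\xi,\varepsilon)$-coreset* if, for every query in $\mathcal X$, each $(1+\xi)$-approximate nearest neighbor in $R$ has the class of some $(1+\varepsilon)$-approximate nearest neighbor in $P$. It is proved in [8] that every α-selective subset is such a coreset when $\alpha=(\varepsilon\xi+3\xi+2)/(\varepsilon-\xi)$.

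**Corollary 6.** *Let $0<\xi<\varepsilon\le1$. For this value of $\alpha$, α-RSS approximates the smallest $(\xi,\varepsilon)$-coreset within $O((\varepsilon-\xi)^{-d}\xi^{-(d-1)})$ in $\mathbb R^d$, $d\ge2$. In doubling spaces, the factor depends only on $\xi$, $\varepsilon$ and $\mathrm{ddim}$.*

*Proof.* The only approximate nearest neighbor in $P$ of a training point is the point itself. So every $(\xi,\varepsilon)$-coreset is $\xi$-consistent. Apply Theorems 4 and 5 with $\beta=\xi$. ∎

The hypothesis $\xi>0$ is necessary. Take red points $(i,1)$ and blue points $(i,-1)$ for $1\le i\le n/2$. Two points reproduce the decision boundary exactly, but every selective subset has $\Omega(n)$ points.

## 3 Hardness Results

We reduce from hypergraph vertex cover. Dinur, Guruswami, Khot and Regev [5] prove the following for all $k\ge3$ and $\eta>0$. Given a $k$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish whether some vertex cover has weight at most $1/(k-1)+\eta$, or every vertex cover has weight at least $1-\eta$.

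We build a circuit in which selecting a point compels the selection of the next one. Choosing a vertex sets off a large cascade of selections. Using a cascade on a grid to simulate weights is an idea of [10]. Here it must work in Euclidean space with a fixed slack, and the wires of the circuit must cross in the plane.

Fix a rational $\alpha>0$ and put $t=1/(1+\alpha)$. The classes are red and blue. A set $R$ *serves* $p$ if the α-consistency inequality holds at $p$. In particular, $R$ serves its own points. We use two facts.

- If $R$ is α-consistent and contains an enemy $x$ of $p$, then it contains a point of $p$'s class at distance less than $t|p-x|$ from $p$. If $p$ is the only such point in $P$, we say that $x$ *forces* $p$.
- Most points will be *sites* or *guards*. If a site $p$ is given a guard $g$ of its own color, the *disk* of $p$ is the closed ball about $p$ of radius $|p-g|/t$. A set that contains $g$, and no enemy of $p$ in this disk, serves $p$.

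The sites are grouped into *cables*. The intended solutions declare each cable *on* or *off*, and select all guards together with the sites of the cables that are on. Planar coordinates are written $(u,v)$.

### 3.1 Wires and Forks

Color a point of $\mathbb Z^2$ red if $u+v$ is even, and blue otherwise. A *wire* is a path or tree of lattice sites. Each site $p$ must have an adjacent lattice point $p+e$ that is not a site, and its guard is placed at $p+te$. Its disk then has radius 1. Different wires have no adjacent sites.

**Lemma 7.** *In a system of wires, the disk of a site contains only that site, its guard, and the adjacent sites. Enemy guards are at distance at least $\sqrt{1+t^2}$. Adjacent sites force each other.*

*Proof.* Take $p=(0,0)$ and $e=(1,0)$. Another site $(i,j)\ne(1,0)$ has squared distance $(i-t)^2+j^2>1$ from the guard of $p$. If $i+j$ is odd, this quantity is at least $1+t^2$. So the closest friend of any site is its own guard, at distance exactly $t$. ∎

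A *fork* starts as a T-junction with straight arms, whose center $o=(0,0)$ has guard $(0,t)$. The site $x=(0,-1)$ belongs to an input cable, and the sites $q_\pm=(\pm1,0)$ belong to two output cables. Replace $o$ by two sites of its color,
$$p_\pm=(\pm\delta,-\delta),\qquad \delta=t^3(1-t)/20.$$
They share the old guard, and $p_\pm$ joins the cable of $q_\pm$.

**Lemma 8.** *An α-consistent set that contains $x$ contains $q_+$ or $q_-$. Conversely, an intended solution serves the fork if the input is on exactly when at least one output is on.*

*Proof.* Both $p_\pm$ are within $2\delta$ of $o$, and $|p_\pm-x|=|p_\pm-q_\pm|<1$. Apart from $p_-$, every friend of $p_+$ is at distance at least $\min(t,1-2\delta)=t$. So selecting $x$ requires selecting $p_+$ or $p_-$, and $p_\pm$ forces $q_\pm$. Sites other than $x$ and $q_\pm$ are at distance at least $\sqrt2$ from $o$ and are unaffected.

For the converse, the disk of $q_\pm$ does not contain $p_\mp$, and $x$ is off only if both outputs are off. So $x$ and $q_\pm$ are served. If exactly one of $p_\pm$ is selected, it serves the other, because $2\delta/t<1/2$ and all enemies are farther than $1/2$.

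If neither is selected, all three cables are off. The guard is then within $t+2\delta$ of $p_\pm$, while selected enemies are at distance at least $\sqrt{1+t^2}-2\delta>(t+2\delta)/t$. ∎

### 3.2 Crossing in the Plane

A friend of $p$ near the rim of its disk is too far away to protect $p$ from an enemy on the rim. It does no harm to $p$ either. Positive slack thus leaves an annulus in which a site of another cable can lie unnoticed.

**Lemma 9.** *There is a planar gadget, of size depending only on $\alpha$, in which two directed cables cross. Along each cable, every site forces the next. Every enemy in the disk of a site is a site of the same cable.*

*Proof.* Choose a rational $\lambda$ with $(1+t^2)^{-1/2}<\lambda<1$. Let $L$ be a power of $1/\lambda$ with
$$L\ge\max\big(40,\ 11/(1-t)\big).$$
Define gaps $g_1,g_2,\dots$ as follows. Begin with $L,\lambda L,\lambda^2L,\dots,1/\lambda$, continue with finitely many copies of a rational number in $[1,1/\lambda]$, and end with ones. Choose the middle part so that $\sum_i(g_i-1)$ is an even integer. Throughout, $\lambda\le g_{i+1}/g_i\le1$.

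The cables are given in the table, where $i\ge1$. Colors alternate along each cable.

| | Horizontal cable | Vertical cable |
|---|---|---|
| Input wire | $(u,-1)$, $u\le-5$, guards below | $(-2,v)$, $v\le-5$, guards to the left |
| Last input site | $(-5,-1)$, red | $(-2,-5)$, blue |
| Tip | $a_0=(0,11)$, blue | $b_0=(10,0)$, red |
| Guard of the tip | $(-13t,11)$ | $(10,-13t)$ |
| Output sites | $a_i=a_{i-1}+(g_i,0)$ | $b_i=b_{i-1}+(0,g_i)$ |
| Output guards | $a_i-(0,tg_i)$ | $b_i-(tg_i,0)$ |

By the parity condition, the outputs become correctly colored lattice wires once the gaps equal 1. Counting guards, all input points have $u,v<0$. All horizontal output points have $u\ge L$ and $v\le11$, and all vertical output points have $u\le10$ and $v\ge L$. We now inspect every disk.

*Input sites.* Their unit disks contain only input points, so Lemma 7 applies.

*Tips.* Each tip has a disk of radius 13, with the last site of its own input on the boundary. Every other input point is farther than 13 from it, and so is every output point. The other tip and its guard are at distance at least $\sqrt{221}>13$. So the last input site forces the tip, and is the only enemy in its disk.

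*Output sites and their own cable.* The disk of $a_i$ has radius $g_i$. It lies to the right of the vertical line through $a_{i-1}$, and touches that line only at $a_{i-1}$. It contains $a_{i+1}$, but not the guard of $a_{i+1}$, because $\lambda\sqrt{1+t^2}>1$. All later points are at distance at least $(\lambda+\lambda^2)g_i>g_i$. The same holds for $b_i$.

*Output sites and the other cable.* For $i\ge2$, the disk of $a_i$ lies in $u\ge L$ and that of $b_i$ lies in $v\ge L$. They miss the other cable and its guards.

The disk of the red site $a_1=(L,11)$ lies in $u\ge0$, so it misses the inputs. It misses the vertical output because $\sqrt2(L-11)>L$. Only $b_0$ and its guard remain. Both are red, and both are at distance at least $L-10\ge tL$ from $a_1$. They are not enemies of $a_1$, and they do not prevent $a_0$ from forcing it.

Likewise, the disk of the blue site $b_1=(10,L)$ misses the inputs and the horizontal output. The tip $a_0$ and its guard are blue, and are at distance at least $L-11\ge tL$ from $b_1$. ∎

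### 3.3 Penalties

A *penalty* of integer length $m\ge1$ is attached to the end of a straight wire. In local coordinates, the wire arrives from the left along the $u$-axis, has its guards in the $v$-direction, and ends at a red *terminal* $z_0$ at the origin. The penalty occupies a strip of constant width in $u>0$, and its non-guard points join the cable of $z_0$. The rest of the construction is kept a large constant distance away.

A penalty has *costs $(A,B)$* if it has $O_\alpha(m)$ points, leaves forcing and serving along the wire intact, and satisfies the following.

- It has at most $Am$ guards, and these serve all its points when the cable is off.
- Every α-consistent set containing $z_0$ contains at least $Bm$ of its points.

**Lemma 10.** *For every rational $\alpha>0$ there is a planar penalty with costs $(K,K+1)$, where $K\le 4+2/\sqrt{1-t^2}$.*

*Proof.* Put $s_0=t/\sqrt{1-t^2}>t$. Choose a rational $s\in[s_0,s_0+t]$, and let $K=2\lceil s\rceil$. Extend the wire by $Km$ sites, with red guards above and blue guards below. Add red *probes* at $(jK,s)$ for $1\le j\le m$. Since $s>t$, the probes do not affect forcing.

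Suppose the cable is off. Each probe has a red guard at distance $s-t\le s_0=t\sqrt{1+s_0^2}$. Selected blue points are at distance at least $\min\big(K,\sqrt{1+(s+t)^2}\big)>\sqrt{1+s_0^2}$. So the probes are served, and the sites are served by Lemma 7.

Suppose $z_0$ is selected. Then all $Km$ sites are selected, so each probe has a selected enemy at distance $\sqrt{1+s^2}$. As $t\sqrt{1+s^2}\le s$, the open ball of radius $s$ about the probe contains a selected point. These $m$ balls are disjoint and contain no sites. ∎

For small $\alpha$, a dense and slightly corrugated wall gives a much larger ratio.

**Lemma 11.** *For $\alpha\le1/100$ there is a penalty in $\mathbb R^d$ with costs $A=6(d+1)^{d-1}$ and $B=(4\alpha)^{-(d-1)}$. The lower bound $Bm$ holds for every consistent set containing $z_0$.*

*Proof.* Use coordinates $(u,v,w)$ with $w\in\mathbb R^{d-2}$. Choose $r$ so that $\sigma=(3/4)^r\in[3\alpha,4\alpha)$, and put $h=\sigma/4<1/100$. All new red sites have $v=h$, and all new blue sites have $v=-h$. The penalty has three parts.

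- The *tail* consists of sites $z_1,\dots,z_{r+2}$ with $w=0$, continuing the alternation of colors. From $z_{i-1}$ to $z_i$, the coordinate $u$ increases by $g_i=\max((3/4)^i,\sigma)$. The tail ends at $u=3-\sigma$.
- The *wall* has a site at $(u,w)=(3-\sigma,0)+y$ for each $y\in\sigma\mathbb Z^{d-1}\cap([0,m]\times[0,1]^{d-2})$. It is colored as a checkerboard, and its site at $y=0$ is $z_{r+2}$.
- There is a red guard $(u,1,w)$ and a blue guard $(u,-1,w)$ for each $(u,w)\in\frac1d\mathbb Z^{d-1}\cap([1,m+3]\times[0,1]^{d-2})$.

There are at least $m\sigma^{-(d-1)}\ge Bm$ sites and at most $Am$ guards. The only new point within distance $1.3$ of a wire site is $z_1$, an enemy of $z_0$ in the same cable. So the wire is unaffected.

*Forcing.* We check that no friend of a forced site is closer to it than the site forcing it. We have $|z_i-z_{i-1}|\le\frac{\sqrt5}2g_i<0.84$, and neighbors in the wall are at distance $\frac{\sqrt5}2\sigma$. All guards are at distance at least $t-h>0.98$ from the new sites.

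For $i\le r$, any other site of the color of $z_i$ differs from it in $u$ by at least $(\frac34+\frac9{16})g_i>\frac{\sqrt5}2g_i$. The sites from $z_{r-1}$ onward, including the wall, project to a single checkerboard of spacing $\sigma$. So $z_{r+1}$ and the wall sites have no friend closer than $\sqrt2\sigma$. Hence a consistent set containing $z_0$ contains the whole tail and wall.

*Serving.* Suppose the cable is off, and let $p$ be a new site. Its nearest pair of new guards is offset from it in $(u,w)$ by some $\rho\le1/4$. The friendly guard of this pair has squared distance
$$D^2=\rho^2+(1-h)^2\le17/16.$$
Every new enemy guard has squared distance at least $D^2+4h\ge D^2+3\alpha>(1+\alpha)^2D^2$. Every other selected enemy is at distance at least $\sqrt{(3/4)^2+0.98^2}>1.2>(1+\alpha)D$. So $p$ is served. ∎

### 3.4 The Reduction

*Proof of Theorem 1, part 2.* Fix a penalty with costs $(A,B)$. We show that every factor smaller than $B/A$ is NP-hard. Take a $k$-uniform hypergraph on a vertex set $V$, with positive weights $\omega_i$ summing to one.

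*The circuit.* Create a *root* cable, and a cable $X_i$ for each vertex $i$. For each hyperedge $\{i_1,\dots,i_k\}$, create a chain of $k-1$ forks. The $j$-th fork has input $Y_j$ and outputs $X_{i_j}$ and $Y_{j+1}$. Here $Y_1$ is the root, $Y_k=X_{i_k}$, and the other $Y_j$ are paths private to the hyperedge. The root is a tree directed from a starting site to the first forks. Each $X_i$ is a tree directed from its forks to a terminal. All degrees are at most three.

Draw this graph on a grid of polynomial size, with rectilinear edges that meet only at nodes and at right-angle crossings. Draw each fork as a T with its input on the stem. Put the start of the root at the far left, and the terminals on distinct rows at the far right.

Scale the drawing by a large even constant depending on $\alpha$ and $d$. Turn its edges into wires, and insert the gadgets of Lemmas 8 and 9, rotated or reflected as needed. A crossing shifts its wires sideways by a constant, which we undo with bends placed outside its disks. Attach to the terminal of $X_i$ a penalty of length $m_i=\lceil\omega_iM\rceil$, where $M$ is chosen below. Except for the penalties, the construction lies in the plane $w=0$.

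*Switching on the root.* Place the starting site $s_0$ at the origin, with its guard in the $v$-direction and all other points in $u\ge1$. The coordinates used so far have a common denominator $Q$ depending only on $\alpha$ and $d$. Let $\Delta$ bound the norms of these points. Add to the root unguarded sites
$$s_j=s_{j-1}-\big((4/3)^{j-1},0\big),\qquad 1\le j\le J,$$
of alternating colors, where $J=O(\log(Q\Delta))$ is chosen so that $|s_{J-1}|>Q\Delta^2$.

For $j\ge1$, every friend of $s_j$ is at distance at least $\frac{21}{16}(4/3)^j$, so $s_{j+1}$ forces $s_j$. Also $s_1$ forces $s_0$, as in a wire.

Suppose a consistent set contains no $s_j$ with $j\ge1$. Then the nearest selected neighbors $y,y'$ of $s_{J-1},s_J$ are earlier points of different colors. Along the $u$-axis, the difference of the squared distances to them is
$$|y|^2-|y'|^2-2u(y_1-y_1').$$
It changes sign between $s_{J-1}$ and $s_J$. So $|y_1-y_1'|\ge1/Q$, and its zero has $|u|\le Q\Delta^2/2$, a contradiction. Hence every α-consistent set contains $s_0$.

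*From subsets to covers.* Let $R$ be α-consistent, and let $U$ be the set of vertices whose terminals are in $R$. By Lemmas 7 and 9, selection propagates from $s_0$ to the first fork of every hyperedge. By Lemma 8, it continues through an output of each fork it reaches, and so arrives at the terminal of a vertex of that hyperedge. Thus $U$ is a vertex cover, and
$$|R|\ge BM\,\omega(U).$$

*From covers to subsets.* Let $U$ be a vertex cover. Turn $X_i$ on exactly when $i\in U$, and $Y_j$ on exactly when $U$ meets $\{i_j,\dots,i_k\}$. The root is on, and every fork meets the condition of Lemma 8. By Lemmas 7–11, the intended solution is α-consistent. Its size is at most
$$\big(A+O_\alpha(\omega(U))\big)M+O_\alpha(|V|)+n_0,$$
where $n_0$ counts the points outside the penalties. This count is polynomial in the size of the hypergraph, plus $O(\log M)$.

Choose $k$ large and $\eta$ small, and then take $M$ to be a sufficiently large polynomial. The two cases of [5] now give optima whose ratio exceeds any prescribed number below $B/A$.

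*The constants.* Choose $\alpha_d\le1/100$ so that Lemma 11 gives $B/A\ge4$ whenever $\alpha\le\alpha_d$. For these $\alpha$, the factor $1+B/(4A)=1+\Omega(\alpha^{-(d-1)})$ is NP-hard. For $\alpha>\alpha_d$, Lemma 10 makes the factor $1+1/(2K)$ NP-hard, and both $K$ and $(1+1/\alpha)^{d-1}$ are bounded in terms of $d$. This completes the proof of Theorem 1. ∎

### 3.5 Relaxing the Output

From dimension three on, wires can pass over one another. The lower bound then survives even if the output needs no slack.

**Theorem 12.** *Let $d\ge3$, and let $\alpha\in(0,1/100]$ be rational. CNN returns a consistent subset of size $O(\alpha^{-(d-1)})\,\mathrm{opt}_\alpha$. For some $c'_d>0$, it is NP-hard to find a consistent subset of size at most $c'_d\,\alpha^{-(d-1)}\,\mathrm{opt}_\alpha$. More precisely, given $P$ and $N$, it is NP-hard to distinguish $\mathrm{opt}_\alpha\le N$ from $\mathrm{opt}_0>c'_d\,\alpha^{-(d-1)}N$.*

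*Proof.* The upper bound is Theorem 5 for a $0$-separated set. For the lower bound, we modify the reduction so that every forcing step holds with $t$ replaced by 1, while the intended solutions remain α-consistent.

Route the wires in $\mathbb Z^3$ without crossings, and color them by the parity of the coordinate sum. Place the guard of each site $p$ at the vacant lattice point $p+e$ itself. Coinciding guards have the same color and are merged. No friend of a wire site is now closer than 1. Its enemies, other than adjacent sites, are at distance at least $\sqrt2>1+\alpha$.

In each fork take $\delta=1/10$, with the shared guard at $(0,1,0)$. The distances from $p_+$ are as follows, and those from $p_-$ are symmetric:

- $0.2$ to $p_-$;
- $\sqrt{0.82}$ to $x$ and to $q_+$;
- $\sqrt{1.22}$ to $q_-$ and to the shared guard;
- more than 1 to every other friend;
- more than $1.2$ to every other enemy and every other site.

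So a consistent set containing $x$ contains one of $p_\pm$, and then the corresponding $q_\pm$. Since $1+\alpha<\sqrt{1.22}$ and $(1+\alpha)\sqrt{1.22}<1.2$, the converse in Lemma 8 also holds as before.

The forcing steps along the sites $s_j$ now need only consistency. Lemma 11 was proved for consistent sets, and its estimates remain valid with the wire guards at $v=\pm1$. Therefore the bound $|R|\ge BM\,\omega(U)$ holds for every consistent $R$, and the gap again approaches $B/A=\Omega(\alpha^{-(d-1)})$. ∎
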